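# SHORT PROOFS OF THE LIMIT THEOREMS FOR GENERALIZED BIN PACKING AND VEHICLE ROUTING WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

We give short, self-contained proofs of two limit theorems of Federgruen and van Ryzin (1997) for i.i.d. data. The first identifies the asymptotic number of bins per object in a monotone packing problem as a limit of linear program values. We derive it from one shifting argument, valid whenever the attributes have a density. The second, their main theorem, concerns capacitated vehicle routing with time windows. It says that the optimal cost per customer converges almost surely to twice the mean distance to the depot, multiplied by a packing constant. Once this constant is known to exist, our proof needs no discretization of the attributes and no linear program. As in the original, locations are bounded and independent of the attributes, and trips to and from the depot are unrestricted in time. In place of a density, we assume only that a customer's earliest completion time has no atoms.

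---

In a large routing problem with small vehicles, nearly all travel consists of trips between the depot and small clusters of customers. The cost is therefore governed by a packing problem. Haimovich and Rinnooy Kan (1985) made this precise for equal demands, and Bramel et al. (1992) did so for unequal, unsplit demands.

Time windows were added independently by Bramel and Simchi-Levi (1996) and by Federgruen and van Ryzin (1997), hereafter FvR. According to FvR's account, the former paper obtains the limit by analyzing a randomized algorithm. FvR first express the constant of a general packing problem as a limit of linear program values (their Theorem 4). They then deduce the routing limit (their Theorem 9, which they call their main theorem). For vector and rectangle packing, the constant had been characterized for a large class of distributions by Rhee and Talagrand (1991).

Both proofs in FvR compare histograms. For packing, the attributes are rounded up and down, and the two resulting distributions are shown to be close by using uniform continuity and a covering of the discontinuities of the density. For routing, service times are padded, customers with narrow windows are removed, a third histogram is compared with the first two, and a linear program is solved in every subregion. Two bounds from Bramel et al. (1992) complete the argument.

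Our aim is to replace these comparisons by two elementary observations.

1. *Packing.* List the objects along a diagonal of the grid and shift the list by the largest number of objects in any one of its cubes. Each object that stays on the list then fits into the place of a rounded-down object. Hence one rounding is enough, and continuity of the density plays no part.
2. *Routing.* For a fixed number of random customers, an optimal packing almost surely leaves room for a positive gap between consecutive services. If the customers are close together, the vehicle can travel during these gaps. Hence the attributes need not be altered at all.

We obtain both theorems in full, under weaker hypotheses. Under the hypotheses of FvR, we use without proof only the strong law of large numbers and basic integration theory. We do not revisit their results on limiting distributions, rates in $n$, dual feasible functions or column generation.

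Several ingredients are borrowed. The shift is the linear grouping of Fernandez de la Vega and Lueker (1981), applied to each diagonal. Splitting a grid into diagonals is a standard way to count the cubes that meet the boundary of a monotone set. Matchings in the coordinatewise order were used for random packing by Karp et al. (1984). Cutting a sample into blocks of fixed size is the usual first step for subadditive processes, and the partition of the plane is that of Bramel et al. (1992). Our routing lower bound is an integral form of their bin packing bound; Labbé et al. (1991) give related bounds on trees. What we contribute is the use of the two observations above to prove these theorems, which we have not seen elsewhere.

Section 1 defines the packing problem. Section 2 treats finitely many object types, and Section 3 treats densities. Section 4 proves the routing theorem. It uses Sections 2 and 3 only for the existence of the packing constant.

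## 1. THE GENERALIZED BIN PACKING PROBLEM (GBPP)

### 1.1. Definitions

An object is a vector of attributes in $[0,1]^d$. Sets of objects may contain repetitions. Certain finite sets are designated *feasible bins*, and $b^*(S)$ is the least number of feasible bins into which $S$ can be partitioned. We write $S^{(n)}$ for the first $n$ terms of an i.i.d. sequence of objects with law $\mu$, and we assume the following.

**A1.** *Almost every object, under $\mu$, forms a feasible bin by itself.*

**A2.** *Every subset of a feasible bin is feasible.*

**A3.** *A bin stays feasible when attributes of its objects are decreased.*

These follow from properties P1, P2 and P4 of FvR. Their property P3, that finitely many object types give only finitely many feasible bins, will not be needed. For a vector $z$, we write $|z|$ for its $l_1$-norm.

### 1.2. The Packing Constant

The *packing constant* is

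$$\gamma=\lim_{n\to\infty}\frac{b^*(S^{(n)})}{n}\quad\text{(a.s.)}. \tag{1}$$

We prove below that it exists whenever $\mu$ has a density.

For other laws one can use the following case of Kingman's (1968) theorem. Let $g$ be a measurable function of finite lists that is subadditive under concatenation and lies between $0$ and the length of the list. Then, for i.i.d. $W_1,W_2,\dots$, the ratio $g(W_1,\dots,W_n)/n$ converges a.s. to a constant. We need this only for the laws in Theorem 3 that have no density, which lie outside Theorem 9 of FvR.

## 2. THE DISCRETE CASE

Suppose there are finitely many object types $i$, with probabilities $\pi_i$. Describe a set of objects by its vector $z$ of type counts, and call the count vector of a feasible bin a *pattern*. The linear program of Gilmore and Gomory (1961) has value

$$b^{LP}(\pi)=\inf\Big\{\sum_a x_a:\ \sum_a x_a\,a\ge\pi,\ x\ge0\Big\},$$

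where $a$ ranges over patterns and $x$ has finitely many nonzero entries. Under P3 this is the finite program used by FvR. The next statement is their Theorem 2, and we include the standard rounding argument.

**Theorem 1.** *Assume A1 and A2, and let $z^{(n)}$ be the count vector of $S^{(n)}$. Then $b^*(z^{(n)})/n\to b^{LP}(\pi)$ a.s.*

**Proof.** Almost surely, only types of positive probability occur, and $\Delta_n=|z^{(n)}/n-\pi|\to0$.

Give weight $1/n$ to each bin of an optimal packing, and cover any shortfall from $\pi$ with one-object patterns. This shows that

$$b^{LP}(\pi)\le b^*(z^{(n)})/n+\Delta_n .$$

Conversely, let $x$ be feasible, with $J$ nonzero entries. Opening $\lceil nx_a\rceil$ bins of each pattern $a$ provides at least $n\pi_i$ places for type $i$. Pack each object that finds no place by itself. Then

$$b^*(z^{(n)})/n\le\sum_a x_a+J/n+\Delta_n .$$

Let $n\to\infty$ and take the infimum over $x$. □

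## 3. THE CONTINUOUS CASE

### 3.1. Shifting Along Diagonals

Let $h=1/I$ with $I$ a positive integer. Partition $[0,1)^d$ into the cubes

$$Q_i=hi+[0,h)^d,\qquad i\in\{0,\dots,I-1\}^d .$$

To *round* an object of $Q_i$ is to replace it by the lowest corner $hi$, which we call type $i$.

A *diagonal* is a maximal run of indices $i,\ i+\mathbf 1,\ i+2\cdot\mathbf 1,\dots$, where $\mathbf 1=(1,\dots,1)$. The diagonals partition the indices. Each starts at an index with a zero coordinate, so there are at most $dI^{d-1}$ of them. Along a diagonal, every point of a cube lies coordinatewise below the lowest corner of every later cube.

**Lemma 1.** *Assume A2 and A3. Let $S$ be a finite set of objects in $[0,1)^d$, each feasible by itself, and let $z_i$ be the number of them in $Q_i$. Then*

$$b^*(z)\le b^*(S)\le b^*(z)+\sum_D\max_{i\in D}z_i ,$$

*where $D$ ranges over the diagonals.*

**Proof.** The first inequality follows from A3. For the second, start with an optimal packing of the rounded objects.

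For each diagonal $D$, list its objects as $v_1,\dots,v_p$, cube by cube from the lowest, and put $N=\max_{i\in D}z_i$. No cube of $D$ contains $N+1$ objects, so $v_{k+N}$ lies in a later cube than $v_k$. By A3, $v_k$ can therefore take the place of the rounded $v_{k+N}$, for every $k\le p-N$. Delete the rounded objects that were not replaced, and give each of the last $N$ objects its own bin. □

### 3.2. Almost Sure Convergence

Let $\mu$ have a density, and put $\pi_i(h)=\mu(Q_i)$. This is the rounded-down distribution of FvR. Their grid also contains points with a coordinate equal to $1$. These have probability zero, so by A2 they do not affect the linear program.

The following result contains their Theorem 4, in which the density is also assumed bounded and continuous almost everywhere.

**Theorem 2.** *Assume A1–A3, and let $\mu$ have a density $f$. Then the limit $\gamma=\lim_{h\to0}b^{LP}(\pi(h))$ exists, and $b^*(S^{(n)})/n\to\gamma$ a.s. If $f\le K$, then also*

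$$0\le\gamma-b^{LP}(\pi(h))\le dKh .$$

**Proof.** By A1 and A3, every type of positive probability is feasible by itself. Divide the inequalities of Lemma 1 by $n$, and apply Theorem 1 and the strong law. Almost surely, for every $h=1/I$,

$$b^{LP}(\pi(h))\le\liminf_{n}\frac{b^*(S^{(n)})}{n}\le\limsup_{n}\frac{b^*(S^{(n)})}{n}\le b^{LP}(\pi(h))+\epsilon_h, \tag{2}$$

where $\epsilon_h=\sum_D\max_{i\in D}\pi_i(h)$.

For any $K>0$ we have $\pi_i(h)\le Kh^d+\int_{Q_i}(f-K)^+$. Since there are at most $dh^{1-d}$ diagonals,

$$\epsilon_h\le dKh+\int(f-K)^+ .$$

Letting $h\to0$ and then $K\to\infty$ gives $\epsilon_h\to0$. Thus the lower and upper limits in (2) coincide, and $b^{LP}(\pi(h))$ converges to their common value. If $f\le K$, the integral vanishes, which gives the last assertion. □

## 4. VEHICLE ROUTING WITH CAPACITIES AND TIME WINDOWS

We use the model of FvR, with the depot at the origin. Customer $k$ has a location $x_k\in\mathbb R^2$, a demand $w_k$, a service time $s_k$ and a window $[e_k,1-r_k]$ within which service must begin and end. Its attribute vector lies in

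$$C=\{(w,s,e,r)\in[0,1]^4:\ e+s+r\le1\}.$$

Any number of vehicles may be used. They have unit capacity and unit speed, may wait, and may leave and return to the depot at any time. Each customer is served by one vehicle. Let $Z^{(n)}$ be the least total Euclidean length of routes serving the first $n$ customers.

Ignoring travel gives a GBPP. A bin is feasible if its total demand is at most $1$ and its services can be performed one after another, each within its window. Assumptions A1–A3 hold for every law on $C$, and the customers of any feasible route form a feasible bin. Let $\gamma$ be the constant (1) of this problem.

**Theorem 3.** *Let the locations be i.i.d. with a compactly supported law $\mu_0$. Let the attribute vectors be i.i.d. with law $\mu$ on $C$, independent of the locations. Suppose that the earliest completion time $e+s$ has no atoms under $\mu$. Then*

$$\lim_{n\to\infty}\frac{Z^{(n)}}{n}=2\gamma\,E\|x_1\|\quad\text{(a.s.)}.$$

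If $\mu$ has a density, then $e+s$ has no atoms, so this contains Theorem 9 of FvR.

For a Borel set $A\subseteq\mathbb R^2$, let $S^{(n)}(A)$ consist of the attribute vectors of those among the first $n$ customers who are located in $A$. Their number, divided by $n$, tends to $\mu_0(A)$ a.s. If $\mu_0(A)>0$, conditioning on the locations shows that the successive customers in $A$ have i.i.d. attribute vectors with law $\mu$. Hence (1) gives

$$\frac{b^*(S^{(n)}(A))}{n}\to\gamma\,\mu_0(A)\quad\text{(a.s.)}. \tag{3}$$

This also holds, trivially, if $\mu_0(A)=0$. We begin with the lower bound.

**Lemma 2.** *Under the hypotheses of Theorem 3, $\liminf_n Z^{(n)}/n\ge2\gamma E\|x_1\|$ a.s.*

**Proof.** Let $A_t=\{x:\|x\|>t\}$. In an optimal solution, let $R(t)$ be the number of routes that serve a customer in $A_t$. These routes give a packing of $S^{(n)}(A_t)$. Each route has length at least twice the distance to its farthest customer, so

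$$Z^{(n)}\ge2\int_0^\infty R(t)\,dt\ge2\int_0^\infty b^*(S^{(n)}(A_t))\,dt .$$

By Fubini's theorem, with probability one, (3) holds with $A=A_t$ for almost every $t$. Fatou's lemma now gives

$$\liminf_n\frac{Z^{(n)}}{n}\ge2\gamma\int_0^\infty\mu_0(A_t)\,dt=2\gamma E\|x_1\|. \qquad\square$$

For the upper bound, call a feasible bin *$\delta$-feasible* if its services can be scheduled within their windows with a gap of at least $\delta$ between consecutive services. Let $b_\delta(S)$ be the least number of such bins into which $S$ can be partitioned. A single customer needs no gap, so $b^*(S^{(m)})\le b_\delta(S^{(m)})\le m$.

**Lemma 3.** *Suppose that $e+s$ has no atoms, and fix $m$. Almost surely, $b_\delta(S^{(m)})=b^*(S^{(m)})$ for all sufficiently small $\delta>0$.*

**Proof.** Take any feasible bin contained in $S^{(m)}$, and number its customers in order of service. For $i\le j$, services $i,\dots,j$ all take place within $[e_i,1-r_j]$, so

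$$e_i+s_i+\dots+s_j+r_j\le1. \tag{4}$$

For a fixed list of two or more distinct customers, equality in (4) has probability zero, because $e_i+s_i$ has no atoms and is independent of the other terms. Only finitely many such lists can be formed from $m$ customers. Thus, almost surely, (4) is strict for $i<j$ in every feasible bin. For all small enough $\delta$, each of these bins then satisfies

$$e_i+s_i+\dots+s_j+(j-i)\delta\le1-r_j\qquad(i\le j). \tag{5}$$

Start each service as early as the gaps permit:

$$t_1=e_1,\qquad t_j=\max\{e_j,\ t_{j-1}+s_{j-1}+\delta\}.$$

If $i\le j$ is the last index with $t_i=e_i$, then service $j$ ends at the time on the left of (5), hence within its window. So every feasible bin in $S^{(m)}$ is $\delta$-feasible. □

Given $m$ and $\delta>0$, construct routes as follows.

**Block Heuristic.** Cover the support of $\mu_0$ by finitely many disjoint half-open squares of diameter $\delta$. In each square:

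1. Take the customers in order of index and cut them into blocks of $m$.
2. Pack each block into the least number of $\delta$-feasible bins, and send one vehicle to each bin.
3. Serve the remaining customers, fewer than $m$, individually.

The routes are feasible because travel within a square takes time at most $\delta$.

**Proof of Theorem 3.** Fix $\epsilon>0$. By (1) and bounded convergence, there is an $m$ with $E\,b^*(S^{(m)})<(\gamma+\epsilon)m$. By Lemma 3 and bounded convergence, there is then a $\delta\in(0,\epsilon]$ with

$$E\,b_\delta(S^{(m)})<(\gamma+\epsilon)m .$$

Run the heuristic with these values. Squares of probability zero a.s. contain no customers. In any other square $A$, the attribute vectors of successive blocks are independent copies of $S^{(m)}$. By the strong law, the number $V_n(A)$ of vehicles sent to $A$ satisfies

$$\lim_{n\to\infty}\frac{V_n(A)}{n}=\mu_0(A)\,\frac{E\,b_\delta(S^{(m)})}{m}\le(\gamma+\epsilon)\,\mu_0(A)\quad\text{(a.s.)}.$$

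Put $\rho_A=\sup_{x\in A}\|x\|$. A route serving $q$ customers in $A$ has length at most $2\rho_A+q\delta$, so

$$Z^{(n)}\le2\sum_A\rho_AV_n(A)+n\delta .$$

Since $\sum_A\rho_A\,\mu_0(A)\le E\|x_1\|+\delta$, it follows that

$$\limsup_n\frac{Z^{(n)}}{n}\le2(\gamma+\epsilon)(E\|x_1\|+\epsilon)+\epsilon\quad\text{(a.s.)}.$$

Let $\epsilon\to0$ along a sequence and combine this with Lemma 2. □

**Remark.** The hypothesis on $e+s$ admits many laws without a density. It holds if there are finitely many possible windows and the service time has no atoms, a case also noted by FvR. It also holds if demand, service time and window length are all constant and $e$ has no atoms.

**Remark.** The hypothesis cannot simply be dropped. Suppose that every customer has $w=s=1/2$ and $e=r=0$, and that $\mu_0$ is uniform on a disc. Then $\gamma=1/2$. However, no vehicle can serve two customers at different locations, so $Z^{(n)}/n\to2E\|x_1\|$ a.s., which is twice $2\gamma E\|x_1\|$.
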